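\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sg}[1]{\|#1\|_{\mathrm{sg}}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sign}{sign}

\title{Sketching Neural Tangent Kernels with Random Signs:\\ A Short Proof of Near Input Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) governs the training of very wide neural networks. Zandieh showed that the NTK of a deep ReLU network can be approximated to relative error $\epsilon$, with failure probability $\delta$, by $O(\epsilon^{-2}\log\frac1\delta)$ random features that are computable in near input sparsity time. The proof combines Taylor approximations with sketches for high-degree tensor products. We give a short proof based on convexity and Bernstein's inequality. Our feature map passes the input through a random ReLU network and adds up Gaussian projections of the layers with random signs. It is also faster, and the cost per nonzero input entry does not depend on the depth. Separately, we show that the companion statement for the convolutional NTK cannot hold uniformly in the depth.
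\end{abstract}

\section{Introduction}

In the limit of infinite width, training a neural network on the squared loss amounts to regression with the Neural Tangent Kernel (NTK) \cite{JGH,ADH}. Exact kernel regression needs a kernel value for every pair of training points, which is too expensive on large datasets. A low-dimensional feature map replaces it by a linear regression, and this pays off if the features are cheap to compute.

\paragraph{Problem Definition.}
Let $\Theta=\Theta_{ntk}^{(L)}$ be the NTK of a fully connected ReLU network of depth $L\ge2$. The goal is a random map $\Psi:\RR^d\to\RR^s$, drawn independently of the data, such that
\begin{equation}\label{eq:goal}
\Pr\Big[\,\big|\ip{\Psi(y)}{\Psi(z)}-\Theta(y,z)\big|>\epsilon\cdot\Theta(y,z)\Big]\le\delta
\qquad\text{for all } y,z.
\end{equation}
The main theorem of Zandieh \cite[Theorem~2]{Zan}, which also appears as \cite[Theorem~1]{ZHA}, achieves this with $s=O(\epsilon^{-2}\log\frac1\delta)$ and computes $\Psi(x)$ in time
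\begin{equation}\label{eq:old}
O\Big(\frac{L^{11}}{\epsilon^{6.7}}\log^3\frac{L}{\epsilon\delta}+\frac{L^3}{\epsilon^2}\log\frac{L}{\epsilon\delta}\cdot\nnz(x)\Big).
\end{equation}
Our Theorem~\ref{thm:main} has the same guarantee and dimension, and improves both terms of the runtime.

\subsection{Overview of Techniques and Contributions}

For unit inputs, the NTK is given by the recursion $K_h=K_{h-1}\kappa_0(\alpha_{h-1})+\alpha_h$. Here $\alpha_h$ is the correlation of the inputs after $h$ infinitely wide layers, and $\kappa_0$ is an arc-cosine kernel. Two observations let us simulate this recursion directly.

The first is that $\kappa_0$ is the covariance of a random sign. Flipping a Gaussian feature by this sign multiplies its covariance by $\kappa_0$, and the feature stays Gaussian at each input. Adding a fresh Gaussian projection then supplies the term $\alpha_h$. So no tensor product is ever formed, and one application of Bernstein's inequality controls the output.

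The second concerns the correlations $\beta_h$ of a finite random network, which we use in place of the $\alpha_h$. An additive error in $\beta_h$ is costly, because $\kappa_0$ has infinite slope at $1$. We track the \emph{relative} error in $1-\beta_h$ instead. One random layer introduces little relative error, and by convexity the arc-cosine kernels never amplify it.

The proof occupies Appendices~\ref{app:layer}--\ref{app:sketch}. It imports only Bernstein's inequality and the Gaussian integrals behind the arc-cosine kernels. It needs no polynomial approximation, tensor sketch, Hadamard transform, sparse embedding or final dimension reduction.

Section~\ref{sec:cntk} and Appendix~\ref{app:cntk} play no part in this proof. They show by a counterexample that the theorem does not extend to the convolutional kernel in the form stated in \cite{Zan}.

\subsection{Related Work}

The proof in \cite{Zan,ZHA} truncates the Taylor series of the arc-cosine kernels and, at every layer, applies the \textsc{PolySketch} of \cite{AKK}. Han et al.~\cite{HZL} treat other activations with rapidly convergent expansions, again through \textsc{PolySketch}. The algorithm closest to ours is the random features method of \cite{HAS} and \cite[Algorithm~2]{ZHA}, from which we take the random forward pass and the shape of the recursion. It multiplies kernels using a tensor sketch. Its analysis asks for width of order $L^6\epsilon^{-4}\log\frac L\delta$, so its forward pass alone exceeds the budget \eqref{eq:old}.

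Buchanan, Gilboa and Wright \cite{BGW} observed that angles in a random ReLU network concentrate better than correlations, since their fluctuations vanish together with the angle. Through a martingale analysis of the forward and backward passes, they prove concentration of the finite-width NTK at a width nearly linear in $L$, a better dependence than our quadratic one. Terj\'ek and Gonz\'alez-S\'anchez \cite{TG} use cosine distances for a similar purpose. Our second observation is an elementary form of this idea, and we use no estimate from those papers. Relative error for kernel distances under random features was studied earlier, for the Gaussian kernel, in \cite{CP}.

Random hyperplane signs come from \cite{GW,Cha}. Multiplying features of modulus one, so that products of kernels keep light tails, is a device of Daniely et al.~\cite{DFGS}. The closed form of the ReLU NTK is in \cite{BM}. The $O(1/h)$ decay of angles and the linear growth of the kernel with depth are also known \cite{HDR,BGW}. We prove the versions that we need.

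\section{Preliminaries and Notations}

We take $\epsilon,\delta\in(0,\frac12]$, since larger values can be replaced by $\frac12$. The functions $\sigma(t)=\max(t,0)$ and $\sign$, with $\sign(0)=1$, act on vectors entrywise, and $\odot$ is the entrywise product. We write $\|x\|$ for the Euclidean norm and $\nnz(x)$ for the number of nonzero entries. A \emph{Gaussian} vector or matrix has independent $\mathcal N(0,1)$ entries. Runtime counts operations on real numbers. The random matrices are drawn once and shared by all inputs.

For $a,b\ge0$ we write $a\approx_\eta b$ if $e^{-\eta}b\le a\le e^{\eta}b$. The subscripts add when such relations are chained.

The \emph{arc-cosine kernels} are the functions on $[-1,1]$ given by
\[
\kappa_0(\alpha)=1-\frac{\arccos\alpha}{\pi},\qquad
\kappa_1(\alpha)=\alpha\,\kappa_0(\alpha)+\frac{\sqrt{1-\alpha^2}}{\pi}.
\]
Both increase from $0$ to $1$. The function $\kappa_0$ is convex on $[0,1]$, and $\kappa_1$ is convex on $[-1,1]$ because $\kappa_1'=\kappa_0$. Consequently, if $a,b\in[0,1]$ (or, trivially, if $a=b$), then
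\begin{equation}\label{eq:stable}
1-a\approx_\eta 1-b\quad\Longrightarrow\quad 1-\kappa_j(a)\approx_\eta 1-\kappa_j(b)\qquad(j=0,1).
\end{equation}
Indeed, $F(r)=1-\kappa_j(1-r)$ is increasing and concave on $[0,1]$ with $F(0)=0$, so $F(r)\le F(r')\le\frac{r'}{r}F(r)$ for $0<r\le r'\le1$.

\subsection{Sketching Background}

We use two standard facts.

\begin{fact}[Gaussian integrals \cite{CS,GW}]\label{fact:gauss}
Let $u,v$ be unit vectors with $\ip uv=\alpha$, let $g$ be a Gaussian vector, and put $\xi=\ip gu$ and $\xi'=\ip gv$. Then
\[
2\,\EE[\sigma(\xi)\sigma(\xi')]=\kappa_1(\alpha),\qquad
2\,\EE[\dot\sigma(\xi)\dot\sigma(\xi')]=\kappa_0(\alpha),\qquad
\EE[\sign(\xi)\sign(\xi')]=2\kappa_0(\alpha)-1.
\]
\end{fact}

The subgaussian norm $\sg X=\inf\{t>0:\EE e^{X^2/t^2}\le2\}$ is monotone in $|X|$, and is at most $2\tau$ when $X\sim\mathcal N(0,\tau^2)$.

\begin{fact}[{Bernstein's inequality \cite[Lemma~2.7.7, Exercise~2.7.10, Corollary~2.8.3]{Ver}}]\label{fact:bern}
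There is an absolute constant $c_0>0$ with the following property. Let $X,Y$ be possibly dependent random variables with $\sg X,\sg Y\le B$, and let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Then for $t\in(0,1]$,
\[
\Pr\Big[\,\Big|\frac1m\sum_{i=1}^mX_iY_i-\EE[XY]\Big|>tB^2\Big]\le2e^{-c_0t^2m}.
\]
\end{fact}

Our building block is the \emph{normalized ReLU layer} $T_W(u)=\sigma(Wu)/\|\sigma(Wu)\|$, with $T_W(u)=e_1$ if $\sigma(Wu)=0$. Its output is always a unit vector with nonnegative entries. The next lemma is proved in Appendix~\ref{app:layer}.

\begin{lemma}[ReLU layer]\label{lem:layer}
There is an absolute constant $c>0$ with the following property. Let $u,v\in\RR^k$ be unit vectors, let $W\in\RR^{m\times k}$ be Gaussian, and let $\eta\in(0,1]$. With probability at least $1-6e^{-c\eta^2m}$,
\[
1-\ip{T_W(u)}{T_W(v)}\;\approx_\eta\;1-\kappa_1(\ip uv).
\]
\end{lemma}

\section{Fully Connected Neural Tangent Kernel}

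We use the definition of the kernel from \cite{ADH,Zan}. Start from $\Theta_{ntk}^{(0)}(y,z)=\Sigma^{(0)}(y,z)=\ip yz$. For $h\ge1$, let $(\xi,\xi')$ be a centered normal pair with variances $\Sigma^{(h-1)}(y,y)$ and $\Sigma^{(h-1)}(z,z)$ and covariance $\Sigma^{(h-1)}(y,z)$, and set
\begin{gather*}
\Sigma^{(h)}(y,z)=2\,\EE[\sigma(\xi)\sigma(\xi')],\qquad
\dot\Sigma^{(h)}(y,z)=2\,\EE[\dot\sigma(\xi)\dot\sigma(\xi')],\\
\Theta_{ntk}^{(h)}(y,z)=\Theta_{ntk}^{(h-1)}(y,z)\cdot\dot\Sigma^{(h)}(y,z)+\Sigma^{(h)}(y,z).
\end{gather*}
The kernel vanishes if $y=0$ or $z=0$.

\subsection{ReLU-NTK}

Up to scaling, the kernel is a function of one variable.

\begin{definition}[ReLU-NTK function]\label{def:K}
For $\alpha\in[-1,1]$, let $\alpha_0=K_0=\alpha$, and for $h\ge1$ let
\[
\alpha_h=\kappa_1(\alpha_{h-1}),\qquad K_h=K_{h-1}\cdot\kappa_0(\alpha_{h-1})+\alpha_h.
\]
\end{definition}

\begin{lemma}[Expression and lower bound]\label{lem:K}
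Let $y,z\ne0$ and $\alpha=\frac{\ip yz}{\|y\|\|z\|}$. Then $\Theta_{ntk}^{(L)}(y,z)=\|y\|\|z\|K_L$. If $L\ge2$, then $K_L\ge(L+1)/30$.
\end{lemma}

The proof is in Appendix~\ref{app:K}. As in \cite{Zan}, the lower bound reduces our task to estimating $K_L$ with additive error $O(\epsilon L)$.

\subsection{NTK Sketch}

The sketch maintains two vectors: $\phi^{(h)}$ simulates $\alpha_h$, and $\psi^{(h)}$ simulates $K_h$.

\begin{definition}[NTK Sketch with Random Signs]\label{def:alg}
For a sufficiently large absolute constant $C$, let
\[
s=\Big\lceil\frac{C}{\epsilon^2}\log\frac1\delta\Big\rceil,\qquad
m=\Big\lceil\frac{CL^2}{\epsilon^2}\log\frac L\delta\Big\rceil,\qquad
m_0=d,\quad m_1=s,\quad m_2=\dots=m_L=m.
\]
Draw independent Gaussian matrices $G_h\in\RR^{s\times m_h}$ for $0\le h\le L$, and $W_h\in\RR^{m_h\times m_{h-1}}$ and $V_h\in\RR^{s\times m_{h-1}}$ for $1\le h\le L$. Replace each row of each $V_h$ by zero, independently with probability $\frac12$. Set $\Psi(0)=0$, and for $x\ne0$ proceed as follows.
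\begin{enumerate}
\item Let $\phi^{(0)}(x)=x/\|x\|$ and $\psi^{(0)}(x)=G_0\,\phi^{(0)}(x)$.
\item For $h=1,\dots,L$, let
\begin{align}
\phi^{(h)}(x)&=T_{W_h}\big(\phi^{(h-1)}(x)\big),\nonumber\\
\psi^{(h)}(x)&=\psi^{(h-1)}(x)\odot\sign\big(V_h\,\phi^{(h-1)}(x)\big)+G_h\,\phi^{(h)}(x).\label{eq:psi}
\end{align}
\item Output $\Psi(x)=\|x\|\cdot\psi^{(L)}(x)/\sqrt s$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $L\ge2$. The map $\Psi:\RR^d\to\RR^s$ of Definition~\ref{def:alg} has $s=O(\frac1{\epsilon^2}\log\frac1\delta)$ and the following properties.
\begin{enumerate}
\item For all $y,z\in\RR^d$,
\[
\Pr\Big[\,\big|\ip{\Psi(y)}{\Psi(z)}-\Theta_{ntk}^{(L)}(y,z)\big|>\epsilon\cdot\Theta_{ntk}^{(L)}(y,z)\Big]\le\delta.
\]
\item Computing $\Psi(x)$ takes time $O\big(\frac{L^5}{\epsilon^4}\log^2\frac L\delta+\frac1{\epsilon^2}\log\frac1\delta\cdot\nnz(x)\big)$ for all $x\in\RR^d$.
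\end{enumerate}
\end{theorem}

Appendix~\ref{app:sketch} contains the proof. The runtime is within \eqref{eq:old}, so Theorem~\ref{thm:main} implies \cite[Theorem~2]{Zan} in full.

\section{Convolutional Neural Tangent Kernel}\label{sec:cntk}

Theorem~3 of \cite{Zan} asserts \eqref{eq:goal}, again with $s=O(\epsilon^{-2}\log\frac1\delta)$, for the convolutional kernel $\Theta_{cntk}^{(L)}$ with global average pooling. This is false if the implied constant is to be independent of the depth and the image size.

\begin{proposition}\label{prop:cntk}
Consider one-channel images and $3\times3$ filters. Fix $n\ge2$, let $L$ be sufficiently large, and let $D=\lceil L^{5/4}\rceil$. If a random map $\Psi:\RR^{D\times D}\to\RR^s$ satisfies \eqref{eq:goal} for $\Theta=\Theta_{cntk}^{(L)}$ with $\epsilon=\frac12$ and $\delta=\frac1{2n^2}$, then $s\ge n$.
\end{proposition}

The asserted dimension would be $O(\log n)$. The step of \cite{Zan} that fails is the convolutional analogue of the lower bound in Lemma~\ref{lem:K}: Appendix~\ref{app:cntk} constructs images on which the kernel is $o(L)$. The example does not affect the additive error estimate that precedes that step.

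\appendix

\section{Sketching Background: The ReLU Layer}\label{app:layer}

We show that sampling neurons nearly preserves all lengths in a certain plane, and that this preserves one minus the cosine up to a small factor.

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
If $u=v$, both sides vanish, so let $\alpha=\ip uv<1$. Consider the functions $X=\sqrt2\,\sigma(\ip gu)$ and $Y=\sqrt2\,\sigma(\ip gv)$ of a Gaussian vector $g$. By Fact~\ref{fact:gauss}, they are unit vectors in $L^2$ with inner product $\kappa_1(\alpha)$. In particular, $X+Y$ and $X-Y$ are orthogonal. Convexity gives $0\le\kappa_1(\alpha)\le\frac{1+\alpha}2$, so
\[
\EE(X+Y)^2\ge2,\qquad \EE(X-Y)^2\ge1-\alpha=\tfrac12\|u-v\|^2.
\]
Let $P$ and $Q$ be $X+Y$ and $X-Y$ scaled to have unit $L^2$ norm. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$,
\[
|P|\le|\ip gu|+|\ip gv|,\qquad |Q|\le\frac{2\,|\ip g{u-v}|}{\|u-v\|}.
\]
Hence $\sg P,\sg Q\le4$, however close $u$ and $v$ are.

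Let $g_1,\dots,g_m$ be the rows of $W$, and define the linear map $SZ=m^{-1/2}(Z(g_1),\dots,Z(g_m))$. Apply Fact~\ref{fact:bern} to $(P,P)$, $(Q,Q)$ and $(P,Q)$. With probability at least $1-6e^{-c\eta^2m}$, the Gram matrix of $SP$ and $SQ$ is within $\eta/8$ of the identity in each entry, and thus within $\eta/4$ in operator norm. On this event,
\begin{equation}\label{eq:plane}
\|SZ\|^2\approx_{\eta/2}\EE Z^2\qquad\text{for all }Z\in\operatorname{span}(X,Y).
\end{equation}
For nonzero vectors $a,b$ in any inner product space, expanding the square shows that
\[
1-\frac{\ip ab}{\|a\|\|b\|}=\min_{t>0}\frac{\|ta-b/t\|^2}{2\|a\|\|b\|}.
\]
Pass from $(a,b)=(X,Y)$ to $(a,b)=(SX,SY)$. By \eqref{eq:plane}, the numerator and the denominator on the right each change by a factor of at most $e^{\eta/2}$ in either direction. The left side changes from $1-\kappa_1(\alpha)$ to $1-\ip{T_W(u)}{T_W(v)}$, because $SX=\sqrt{2/m}\,\sigma(Wu)$ and $SY=\sqrt{2/m}\,\sigma(Wv)$, and these are nonzero by \eqref{eq:plane}.
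\end{proof}

\section{ReLU-NTK: Expression and Lower Bound}\label{app:K}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
\textbf{Expression.} Suppose that $\Sigma^{(h-1)}(y,z)=\|y\|\|z\|\alpha_{h-1}$ for all nonzero $y,z$, as is the case for $h=1$. Since $\kappa_1(1)=1$, the variables $\xi/\|y\|$ and $\xi'/\|z\|$ at layer $h$ are standard normal with correlation $\alpha_{h-1}$. Fact~\ref{fact:gauss} and the homogeneity of $\sigma$ give $\Sigma^{(h)}(y,z)=\|y\|\|z\|\alpha_h$ and $\dot\Sigma^{(h)}(y,z)=\kappa_0(\alpha_{h-1})$. By induction, $\Theta_{ntk}^{(h)}(y,z)/(\|y\|\|z\|)$ obeys the recursion that defines $K_h$.

\textbf{Lower bound.} Write $\alpha_h=\cos\theta_h$ with $\theta_h\in[0,\pi]$. Since $\kappa_1\ge0$, we have $\theta_h\le\pi/2$ for $h\ge1$, and $\alpha_h\ge\kappa_1(0)=1/\pi$ for $h\ge2$. The definition of $\kappa_1$ gives
\begin{equation}\label{eq:drift}
\kappa_1(\cos\theta)-\cos\theta=\frac{\sin\theta-\theta\cos\theta}{\pi}=\frac1\pi\int_0^\theta t\sin t\,dt.
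\end{equation}
Let $h\ge1$ and $\theta_h>0$. Using the concavity of $\cos$ and then of $\sin$ on $[0,\pi/2]$,
\[
(\theta_h-\theta_{h+1})\sin\theta_h\ \ge\ \cos\theta_{h+1}-\cos\theta_h\ \ge\ \frac1\pi\int_0^{\theta_h}t^2\,\frac{\sin\theta_h}{\theta_h}\,dt\ =\ \frac{\theta_h^2\sin\theta_h}{3\pi}.
\]
So $r_h=\theta_h/(3\pi)$ satisfies $r_{h+1}\le r_h(1-r_h)\le r_h/(1+r_h)$, and this also holds if $\theta_h=0$. Starting from $r_1\le\frac16$, we get $r_h\le\frac1{h+5}$, that is, $\kappa_0(\alpha_h)\ge1-\frac3{h+5}$.

We now induct on the depth. For the base case,
\[
K_1\ge\alpha\kappa_0(\alpha)=\frac\alpha2+\frac{\alpha\arcsin\alpha}{\pi}\ge\frac\alpha2+\frac{\alpha^2}\pi\ge-\frac\pi{16},
\qquad\text{so}\qquad K_2\ge\frac1\pi-\frac\pi{16}>\frac3{30}.
\]
If $h\ge2$ and $K_h\ge\frac{h+1}{30}$, then
\[
K_{h+1}\ge\frac{h+1}{30}\Big(1-\frac3{h+5}\Big)+\frac1\pi\ge\frac{h+1}{30}-\frac1{10}+\frac1\pi\ge\frac{h+2}{30}.\qedhere
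\]
\end{proof}

\section{NTK Sketch: Claims and Invariants}\label{app:sketch}

Fix nonzero $y,z$, and let $\alpha_h$ and $K_h$ be as in Definition~\ref{def:K} for $\alpha=\frac{\ip yz}{\|y\|\|z\|}$. Their counterparts in the finite network are
\[
\beta_h=\ip{\phi^{(h)}(y)}{\phi^{(h)}(z)},\qquad
\widehat K_0=\beta_0,\qquad
\widehat K_h=\widehat K_{h-1}\cdot\kappa_0(\beta_{h-1})+\beta_h.
\]
These depend only on $W_1,\dots,W_L$, and $|\widehat K_h|\le h+1$. We have $\beta_0=\alpha_0$, and $\alpha_h,\beta_h\in[0,1]$ for $h\ge1$. Thus \eqref{eq:stable} applies to every pair $(\beta_h,\alpha_h)$.

\begin{lemma}[Invariants of the forward pass]\label{lem:inv}
Let $\eta=\epsilon/240$. With probability at least $1-\delta/2$, for all $h=0,\dots,L$,
\[
1-\beta_h\approx_{2\eta}1-\alpha_h\qquad\text{and}\qquad|\widehat K_h-K_h|\le4\eta\,(h+1).
\]
\end{lemma}

\begin{proof}
Let $\eta_1=\eta$, and $\eta_h=\eta/L$ for $h\ge2$. Apply Lemma~\ref{lem:layer} to each $W_h$, conditionally on the earlier layers. For large $C$, except with probability $6e^{-c\eta^2s}+6Le^{-c\eta^2m/L^2}\le\delta/2$, we have
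\[
1-\beta_h\approx_{\eta_h}1-\kappa_1(\beta_{h-1})\qquad\text{for }h=1,\dots,L.
\]
By \eqref{eq:stable} for $\kappa_1$ and induction, $1-\beta_h\approx_{\eta_1+\dots+\eta_h}1-\alpha_h$. This gives the first invariant.

The second invariant holds for $h=0$. For $h\ge1$, put $p=\kappa_0(\alpha_{h-1})\in[0,1]$. Since $e^{2\eta}-1\le4\eta$, the first invariant and \eqref{eq:stable} for $\kappa_0$ give
\[
|\beta_h-\alpha_h|\le4\eta,\qquad|\kappa_0(\beta_{h-1})-p|\le4\eta\,(1-p).
\]
Therefore, by induction,
\begin{align*}
|\widehat K_h-K_h|
&\le p\,|\widehat K_{h-1}-K_{h-1}|+|\kappa_0(\beta_{h-1})-p|\,|\widehat K_{h-1}|+|\beta_h-\alpha_h|\\
&\le p\cdot4\eta h+(1-p)\cdot4\eta h+4\eta\;=\;4\eta\,(h+1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Accuracy.} If $y$ or $z$ is zero, the estimate is exact. Otherwise, fix $W_1,\dots,W_L$ for which the invariants of Lemma~\ref{lem:inv} hold. The $i$th coordinate of $\psi^{(h)}$ then depends only on the $i$th rows of the matrices $G_0,\dots,G_h$ and $V_1,\dots,V_h$. So the pairs $(\psi_i^{(h)}(y),\psi_i^{(h)}(z))$, $i=1,\dots,s$, are independent and identically distributed. We claim that
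\[
\psi_i^{(h)}(y)\sim\mathcal N(0,h+1),\qquad
\psi_i^{(h)}(z)\sim\mathcal N(0,h+1),\qquad
\EE\big[\psi_i^{(h)}(y)\,\psi_i^{(h)}(z)\big]=\widehat K_h.
\]
This is clear for $h=0$. In the step \eqref{eq:psi}, the old features, $V_h$ and $G_h$ are independent. An independent sign does not change the law of a centered normal variable. By Fact~\ref{fact:gauss}, the product of the signs at $y$ and $z$ has mean
\[
\tfrac12\cdot1+\tfrac12\big(2\kappa_0(\beta_{h-1})-1\big)=\kappa_0(\beta_{h-1}),
\]
where the first term comes from the zero rows of $V_h$. Finally, $G_h$ adds standard normal variables with covariance $\beta_h$. This proves the claim.

Apply Fact~\ref{fact:bern} with $B=2\sqrt{L+1}$ and $t=\eta$. For large $C$, except with probability $2e^{-c_0\eta^2s}\le\delta/2$, the average $\frac1s\ip{\psi^{(L)}(y)}{\psi^{(L)}(z)}$ is within $4\eta(L+1)$ of $\widehat K_L$. By Lemmas~\ref{lem:inv} and~\ref{lem:K}, with probability at least $1-\delta$ overall,
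\[
\Big|\frac1s\ip{\psi^{(L)}(y)}{\psi^{(L)}(z)}-K_L\Big|\le8\eta\,(L+1)=\epsilon\cdot\frac{L+1}{30}\le\epsilon K_L.
\]
Multiplying by $\|y\|\|z\|$ gives the first statement.

\textbf{Runtime.} Only $G_0$, $V_1$ and $W_1$ act on $x/\|x\|$. Each has $s$ rows, and only the columns in the support of $x$ are read, which costs $O(s\cdot\nnz(x))$. The other $O(L)$ matrices have at most $m$ rows and $m$ columns. The total is $O(Lm^2+s\cdot\nnz(x))$, as claimed.
\end{proof}

\section{ReLU-CNTK: A Lower Bound on the Dimension}\label{app:cntk}

We recall the kernel from \cite[Definition~4.1]{Zan}, for one channel and $3\times3$ filters. Below, $i,j\in\{1,\dots,D\}^2$ are pixels, $a$ ranges over $\{-1,0,1\}^2$, and terms with an index outside the image are omitted. For images $y,z$ with positive entries, start from $N_i^{(0)}(x)=9x_i^2$, $\Gamma_{ij}^{(0)}=y_iz_j$ and $\Pi^{(0)}=0$. For $h\ge1$, let
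\begin{gather*}
N_i^{(h)}(x)=\frac19\sum_aN_{i+a}^{(h-1)}(x),\qquad
\nu_{ij}^{(h)}=\sqrt{N_i^{(h)}(y)N_j^{(h)}(z)},\qquad
A_{ij}^{(h)}=\frac1{\nu_{ij}^{(h)}}\sum_a\Gamma_{i+a,j+a}^{(h-1)},\\
\Gamma_{ij}^{(h)}=\tfrac19\,\nu_{ij}^{(h)}\kappa_1\big(A_{ij}^{(h)}\big),\qquad
\dot\Gamma_{ij}^{(h)}=\tfrac19\,\kappa_0\big(A_{ij}^{(h)}\big),\\
\Pi_{ij}^{(h)}=\sum_a\big[\Pi^{(h-1)}\odot\dot\Gamma^{(h)}+\Gamma^{(h)}\big]_{i+a,j+a}\quad(h<L),\qquad
\Pi^{(L)}=\Pi^{(L-1)}\odot\dot\Gamma^{(L)}.
\end{gather*}
Then $\Theta_{cntk}^{(L)}(y,z)$ is the average of $\Pi_{ij}^{(L)}$ over all pairs $(i,j)$.

It is a familiar fact that nearly orthogonal points obstruct relative error embeddings (see, e.g., \cite{PT}). We construct $n$ such points for this kernel.

\begin{proof}[Proof of Proposition~\ref{prop:cntk}]
For $k=1,\dots,n$, let $x^k$ be the image with value $e^{ki_1/D}$ at pixel $i=(i_1,i_2)$. We claim that, for fixed $n$ and $L\to\infty$,
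\begin{equation}\label{eq:orth}
\Theta_{cntk}^{(L)}(x^k,x^k)\ge(1-o(1))L,\qquad
\Theta_{cntk}^{(L)}(x^k,x^l)=o(L)\quad(k\ne l).
\end{equation}
This suffices. With probability at least $\frac12$, all $n^2$ inner products $\ip{\Psi(x^k)}{\Psi(x^l)}$ have relative error at most $\frac12$. For large $L$ their matrix is then strictly diagonally dominant, so it has rank $n$ and $s\ge n$.

To prove \eqref{eq:orth}, let $y=x^k$ and $z=x^l$. The recursion gives $0\le\Gamma_{ij}^{(h)}\le e^{2n}$ and hence $0\le\Pi_{ij}^{(L)}\le Le^{2n}$. The pairs with a pixel within distance $L$ of the boundary form a fraction $O(L/D)=o(1)$ of all pairs, so they contribute $o(L)$ to the average.

For the remaining pairs we may compute on the infinite grid. Put
\[
M(t)=\frac{e^{-t/D}+1+e^{t/D}}3,\qquad
\mu=\sqrt{M(2k)M(2l)},\qquad
\omega=\frac{M(k+l)}{\mu}.
\]
Since $M(t)=1+\frac{t^2}{3D^2}+O(D^{-4})$, we have $\mu^L\to1$ and $1-\omega=\frac{(k-l)^2}{3D^2}+O(D^{-4})$. Define $A_0=1$, $R_0=0$ and
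\[
A_h=\omega\,\kappa_1(A_{h-1}),\qquad R_h=\omega\big(R_{h-1}\kappa_0(A_h)+\kappa_1(A_h)\big).
\]
We have $\nu_{ij}^{(h)}=9y_iz_j\mu^h$ and $\sum_ay_{i+a}z_{j+a}=9\omega\mu\,y_iz_j$. Induction then gives $A_{ij}^{(h)}=A_h$, and $\Pi_{ij}^{(h)}=9y_iz_j\mu^{h+1}R_h$ for $h<L$. Therefore
\[
\Pi_{ij}^{(L)}=y_iz_j\,\mu^L\,R_{L-1}\,\kappa_0(A_L).
\]
If $k=l$, then $\omega=A_h=1$ and $R_h=h$. As $y_iz_j\ge1$, the first part of \eqref{eq:orth} follows.

If $k\ne l$, write $1-\omega=\theta^3$, so that $\theta$ has order $D^{-2/3}$. For $A\in[\cos\theta,1]$, identity \eqref{eq:drift} gives $A\le\kappa_1(A)\le A+\theta^3/(3\pi)$. So for large $L$,
\[
\omega\,\kappa_1(A)\le A+\frac{\theta^3}{3\pi}-\theta^3\cos\theta\le A-\frac{\theta^3}2.
\]
Thus $A_h$ drops by at least $\theta^3/2$ per step until it is at most $\cos\theta$, and it stays at most $\cos\theta$ afterwards because $\kappa_1$ is increasing. Since $1-\cos\theta\le\theta^2/2$, we have $A_h\le\cos\theta$ for all $h\ge1/\theta$. For these $h$ we get $R_h\le(1-\theta/\pi)R_{h-1}+1$, while $R_h\le h<1/\theta$ for smaller $h$. Hence $R_{L-1}\le\pi/\theta=O(L^{5/6})$, which gives the second part of \eqref{eq:orth}.
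\end{proof}

\end{document}
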